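# Bayesian Estimation of a Unimodal Distribution under a Known Competing Risk: Nearly Minimax Rates on the Whole Half-Line

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample is drawn from the survival function $(1-F_0)(1-G)$, where $F_0$ is given and $G$ has an unknown nonincreasing density. With a Dirichlet prior on the Khinchine measure of $G$, the posterior is known to be weakly consistent if the tail of $G$ is light enough. We bound its error on the whole half-line, including the region where $F_0$ hides almost all of $G$. We assume that $F_0$ has a bounded density and a piecewise monotone hazard rate, that the sampling distribution obeys power bounds at zero and infinity, and that the density of the Dirichlet parameter is not too small. The posterior is then as accurate as the empirical distribution on all intervals simultaneously, up to a power of $\log n$. This gives rates for $G$ in the Kolmogorov and total variation distances, and we prove lower bounds that match them up to powers of $\log n$. If $F_0$ also has a finite moment of positive order, a single prior is nearly minimax, among bounded nonincreasing densities, under every convex bound on the tail of $G$.

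## 1 Introduction

A lifetime $X$ with distribution $G$ competes with an independent lifetime $Y$ whose distribution $F_0$ is known. Only $Z=X\wedge Y$ is recorded, and the cause of failure is not. The law $H$ of $Z$ has survival function $\bar H=\bar F_0\bar G$, so it is uniformly stochastically smaller than $F_0$. Rojo and Samaniego (1993) estimated $H$ under this ordering. Recovering $G$ is harder, because an error in $\bar H(x)$ is magnified by the unbounded factor $1/\bar F_0(x)$.

The paper from which we start, cited as [S], takes $G$ unimodal and, following Lo (1984), gives its Khinchine measure $Q$ a Dirichlet prior. Its main result, Theorem 3.3, is weak consistency of the posterior. The proof goes through Kullback–Leibler support and needs $Q$ to have a lighter tail than a draw from the prior. For a gamma parameter this means doubly exponential decay. No rate is obtained.

The later work known to us treats the same prior in other sampling models. For direct observation of $X$, Wu and Ghosal (2008) gave conditions for Kullback–Leibler support. Salomond (2014) obtained the Hellinger rate $n^{-1/3}$, up to logarithms, for bounded densities with compact support or stretched exponential tails. That paper and Jongbloed, van der Meulen and Pang (2018) give pointwise rates of order $n^{-2/9}$, up to logarithms. Donnet, Rivoirard, Rousseau and Scricciolo (2017) obtained the $L_1$ rate $(\log n/n)^{1/3}$ for monotone intensities under censoring, on a bounded interval where the proportion at risk stays away from zero. A Hellinger rate of $n^{-1/3}$ gives no relative accuracy for tail probabilities below $n^{-2/3}$. These are the probabilities that decide the error in $G$ when the competing risk is strong.

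In the third section we show, under assumptions (B1)–(B3) on $F_0$, $H$ and the prior, that the posterior concentrates on laws $H_P$ satisfying
$$|H_P(I)-H(I)|\le C\big(\sqrt{\epsilon_nH(I)}+\epsilon_n\big)\quad\text{for every interval }I,\qquad \epsilon_n=(\log n)^3/n .$$
Up to logarithms, the error in $G$ is therefore at most
$$\sup_x\ \bar G(x)\min\{1,(n\bar H(x))^{-\beta}\},$$
with $\beta=1/2$ for the Kolmogorov distance and $\beta=1/3$ for total variation.

In the fourth section we show that no estimator improves on this order over a class defined by a tail bound. For standard exponential $F_0$ and tails bounded by a multiple of $e^{-\gamma x}$, the two rate exponents are $\min\{1/2,\gamma/(1+\gamma)\}$ and $\min\{1/3,\gamma/(1+\gamma)\}$. The prior need not depend on $\gamma$. The first exponent is familiar for the Kaplan–Meier estimator, which uses the causes of failure; see Chen and Lo (1997).

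The proof shows that the likelihood of a typical posterior draw cannot be much increased by changing the draw at a few points. We then argue as for a maximum likelihood estimator under an order restriction. The model for this second step is the lemma of Marshall (1970) on the Grenander estimator.

## 2 Pre-requisites

### 2.1 The Dirichlet Process Prior

Let $D_\alpha$ be the prior of Ferguson (1973), where $\alpha$ is a measure on $(0,\infty)$ of finite total mass $M>0$. We need two ways of altering a draw from it.

**Proposition 2.1 (Sethuraman)** *Let $P\sim D_\alpha$, $V_j\sim\mathrm{Beta}(1,M)$ and $\eta_j\sim\alpha/M$, $1\le j\le k$, be independent. Put $\pi_j=V_j\prod_{i<j}(1-V_i)$ and $\pi_0=1-\sum_{j\ge1}\pi_j$. Then $\pi_0P+\sum_{j\ge1}\pi_j\delta_{\eta_j}\sim D_\alpha$.*

See Sethuraman (1994). The map from $(V_j)$ to $(\pi_1,\dots,\pi_k)$ has Jacobian at most one, so the density of the latter is at least $M^k\pi_0^{M-1}$.

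The next fact is an elementary case of the quasi-invariance studied by Tsilevich, Vershik and Yor (2001).

**Fact 2.1** *Let $\varphi>0$ be a step function with finitely many values, and let $P\sim D_\alpha$. The law of $\varphi P/\int\varphi\,dP$ is at most $(\max\varphi/\min\varphi)^MD_\alpha$.*

PROOF. Let $\varphi=\varphi_j$ on $A_j$. The conditional laws $P(\cdot\mid A_j)$ are independent of the vector $(P(A_j))$ and are not altered. By the gamma representation, the altered vector has density $\prod_j\varphi_j^{-\alpha(A_j)}(\sum_jp_j/\varphi_j)^{-M}$ with respect to the law of the original one. □

### 2.2 Unimodal Distributions

By Khinchine's theorem, the distributions on $(0,\infty)$ with nonincreasing density are the $G_P=1-S_P$, where $P$ is a probability on $(0,\infty)$ and
$$S_P(z)=\int(1-z/\eta)_+\,P(d\eta),\qquad u_P(z)=\int_{(z,\infty)}\eta^{-1}P(d\eta).$$
Here $u_P$ is the density, $P(d\eta)=\eta S_P''(d\eta)$, and $\bar P(z):=P(z,\infty)=S_P(z)+zu_P(z)$.

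Below the right endpoint $\omega\le\infty$ of $P$, put
$$\lambda_P=u_P/S_P,\qquad \tau_P(z)=z+1/\lambda_P(z).$$
The tangent to $S_P$ at $z$ meets the axis at $\tau_P(z)$. By convexity, $\tau_P$ is nondecreasing and at most $\omega$. There is a converse.

**Fact 2.2** *Let $\tilde\tau$ be right-continuous and nondecreasing on $(0,\omega)$, with $\tilde\tau(z)>z$ and $\tilde\tau=\tau_P$ near $\omega$. Suppose that $\tilde\lambda(z)=1/(\tilde\tau(z)-z)$ is integrable on $(0,y)$ for every $y<\omega$. Then $\tilde\lambda=\lambda_{\tilde P}$ for a probability $\tilde P$.*

PROOF. Put $\tilde S(z)=\exp(-\int_0^z\tilde\lambda)$, which tends to zero at $\omega$. For $x<y$,
$$\frac{\tilde S(y)}{\tilde S(x)}\le\exp\Big(-\int_x^y\frac{dz}{\tilde\tau(y)-z}\Big)=\frac{\tilde\tau(y)-y}{\tilde\tau(y)-x}\le\frac{\tilde\lambda(x)}{\tilde\lambda(y)} .$$
So the density $\tilde\lambda\tilde S$ is nonincreasing. □

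### 2.3 Functions of Bounded Variation

Write $\operatorname{Var}f$ for total variation. The first statement below is integration by parts, and the second follows from Banach's indicatrix theorem.

**Fact 2.3** *Let $f\ge0$ be right-continuous and of bounded variation on a bounded interval $I$.*

*(a) For a finite signed measure $\mu$ without atoms, $|\int_If\,d\mu|\le(\sup f+\operatorname{Var}f)\sup_J|\mu(J)|$, where $J$ ranges over the subintervals of $I$.*

*(b) If $\{f>t\}$ has $N(t)$ components, then $\int_0^\infty N(t)\,dt\le\sup f+\operatorname{Var}f$.*

## 3 Accuracy of the Restricted Bayesian Estimator

### 3.1 Introduction

Let $F_0$ have density $f_0$ and hazard rate $\lambda_0=f_0/\bar F_0$, with $\bar F_0>0$ everywhere. We allow $Y=\infty$, so $F_0\equiv0$ is included. Under $P$ an observation has law $H_P$, with survival function $\bar F_0S_P$ and density $h_P=\int h_\eta\,P(d\eta)$, where
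$$\eta h_\eta(z)=\{\bar F_0(z)+(\eta-z)f_0(z)\}\,1\{z<\eta\}.\tag{1}$$
The right side is nondecreasing in $\eta$.

The data $Z_1,\dots,Z_n$ are a random sample from $H=H_Q$, and $G=G_Q$. The likelihood is $\mathcal L(P)=\prod_ih_P(Z_i)$, and $\Pi_n$ is the posterior under $D_\alpha$. The Bayes estimator is $\hat G_n=\int G_P\,\Pi_n(dP)$, with density $\hat u_n$.

**Assumptions.** For some $K\ge6$:

**(B1)** $f_0\le K$, and $(0,\infty)$ splits into at most $K$ intervals on each of which $\lambda_0$ is monotone. We take $\lambda_0$ right-continuous.

**(B2)** $H(x)\le Kx^{1/K}$ and $\bar H(x)\le Kx^{-1/K}$ for all $x>0$.

**(B3)** $\alpha$ has a density satisfying $\alpha'(x)\ge K^{-1}\{\min(x,1/x)\,\bar G(x/6)\}^K$ for all $x>0$.

**Remark 3.1** The exponential, half-normal, lognormal and Pareto laws satisfy (B1), as do the Weibull and gamma laws with shape at least one. Assumption (B2) follows from (A1) and (A4) of [S], which give $\bar F_0(x)=O(1/x)$ and a bounded $h_Q$. It permits a density that is unbounded at zero.

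**Remark 3.2** A half-Cauchy $\alpha$ satisfies (B3) for every $G$. A gamma $\alpha$ satisfies it whenever $\bar G(x)=O(e^{-\gamma x})$ for some $\gamma>0$.

We write $L=\log n$ and $\epsilon=L^3/n$. The letter $C$ denotes constants depending only on $K$ and $M$, and $n$ is assumed to exceed such a constant.

### 3.2 The Posterior and the Sample

We first confine the problem to a bounded range.

**Lemma 3.1** *Let $a=n^{-7K}$. Then $H(2a)\le n^{-3}$, and there is $b\in(2a,n^{7K}]$ such that:*

*(i) $\alpha'\ge n^{-C}$ on $[a,3b]$;*

*(ii) if $Q^\flat$ is the law of $\eta\wedge b$ for $\eta\sim Q$, then $|H_Q(A)-H_{Q^\flat}(A)|\le n^{-3}$ for all Borel sets $A$.*

PROOF. The first claim follows from (B2). Choose $b_0$ with $\bar G(b_0/2)=n^{-3}/2$ and put $b=b_0\wedge n^{7K}$. Since $G\le H$, we have $b>2a$. Assumption (B3) gives (i).

For (ii), write $X=\eta U$ with $U$ uniform on $(0,1)$. Truncating $\eta$ changes $Z$ only if $\eta>b$ and $bU<Y$. Also $\bar Q(b)\le2\bar G(b/2)$, which settles the case $b=b_0$. If $b=n^{7K}$, the event has probability at most
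$$b^{-1/2}+\bar Q(b)\bar F_0(\sqrt b)\le b^{-1/2}+2\bar H(\sqrt b)\le n^{-3}.\qquad\square$$

From here through the proof of Theorem 3.1 we work with $Q^\flat$ and call it $Q$. Thus $\tau_Q\le b$ and $H(2a)\le2n^{-3}$.

Call a probability $\tilde P$ a *modification* of $P$ if $(a,\infty)$ can be cut at four or fewer points of $(a,2b]$ so that $\tilde P=\theta P$ on each resulting open interval. The multiplier $\theta\in[0,4n]$ may depend on the interval. Nothing is required at the cut points or on $(0,a]$.

**Lemma 3.2** *Suppose that all $Z_i\in(a,b)$. There is a set $\mathcal P_n$ with $\Pi_n(\mathcal P_n)\ge1-n^{-2}$ such that $\mathcal L(\tilde P)\le n^C\mathcal L(P)$ for every $P\in\mathcal P_n$ and every modification $\tilde P$ of $P$.*

PROOF. Divide $(a,\infty)$ into the cells $(ae^{(i-1)/n},ae^{i/n}]$, $i\ge1$. Let $\Phi$ consist of the functions with values in $\{1/n,2/n,\dots,5n\}$ that are constant on $(0,a]$ and on each cell and have at most nine jumps, all in $[a,3b]$. Then $|\Phi|\le n^C$.

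Given $P$, draw $\varphi$ uniformly from $\Phi$. Independently draw $(\pi_j,\eta_j)$ as in Proposition 2.1 with $k=4$, and set
$$P^*=\pi_0\frac{\varphi P}{\int\varphi\,dP}+\sum_{j=1}^4\pi_j\delta_{\eta_j},\qquad T(P)=E\,\mathcal L(P^*).$$
Fact 2.1 and Proposition 2.1 give $\int T\,dD_\alpha\le(5n^2)^M\int\mathcal L\,dD_\alpha$. So the posterior mean of $T/\mathcal L$ is at most $(5n^2)^M$. By Markov's inequality,
$$\mathcal P_n=\{P:T(P)\le n^2(5n^2)^M\mathcal L(P)\}$$
has posterior probability at least $1-n^{-2}$. It remains to prove $T(P)\ge n^{-C}\mathcal L(\tilde P)$ for each modification $\tilde P$.

Mark four cells meeting $(a,2b]$, among them those that contain cut points. Let $w_1,\dots,w_4$ be their $\tilde P$-masses. Some $\varphi\in\Phi$ equals $1/n$ on $(0,a]$ and on the marked cells, and satisfies $\theta\le\varphi\le\theta+1/n$ elsewhere. With $w_0=\int\varphi\,dP$ we have $\sum_{j=0}^4w_j\le1+1/n$.

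Put $\zeta=1-6/n$. Consider the event that this $\varphi$ is drawn, that each $\eta_j$ falls in the cell following the $j$th marked cell, and that
$$\zeta w_j\le\pi_j\le\zeta w_j+1/n,\qquad 1\le j\le4.$$
These inequalities force $\pi_0\ge\zeta w_0+1/n$. By Lemma 3.1(i) and the density bound after Proposition 2.1, the event has probability at least $n^{-C}$.

On this event, (1) gives $h_{\eta_j}\ge e^{-2/n}h_\eta$ for every $\eta$ in the $j$th marked cell. Mass on $(0,a]$ contributes nothing to the density on $(a,\infty)$. Hence $h_{P^*}\ge\zeta e^{-2/n}h_{\tilde P}$ there, and $\mathcal L(P^*)\ge\mathcal L(\tilde P)/C$. □

We turn to the sample. Let $\mathbb H_n$ be the empirical measure, $W(z)=\mathbb H_n[z,\infty)$ the proportion at risk, and $r_Q=\lambda_0+\lambda_Q$ the hazard rate of $H$. Define
$$m(dz)=W(z)r_Q(z)\,dz,\qquad \xi=\mathbb H_n-m .$$

**Lemma 3.3** *There is an event $\Omega_n$ of probability at least $1-Cn^{-2}$ on which:*

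*(i) $Z_i>2a$ and $\bar H(Z_i)\ge n^{-3}$ for all $i$, so that $Z_i<b$ and $m(0,\infty)\le3L$;*

*(ii) $\bar H/4\le W\le4\bar H$ wherever $\bar H\ge\epsilon$;*

*(iii) $|\xi(J)|\le s\,m(J)+CL/(ns)$ for all intervals $J$ and all $s\in(0,1]$.*

PROOF. A union bound gives (i). For (ii), apply Chernoff's bound at points where $\bar H=2^{-j}\ge\epsilon/2$, and use monotonicity.

For (iii), fix $s\in[-1,1]$ and an interval $J$ on which $r_Q$ is integrable. The variable
$$\exp\{ns\,\mathbb H_n(J)-n(e^s-1)m(J)\}$$
has mean one, since it is the likelihood ratio for multiplying the hazard rate by $e^s$ on $J$. As $e^s-1-s\le s^2$, we have $s\xi(J)\le s^2m(J)+t/n$ with probability at least $1-e^{-t}$.

Take $t=6L$. Apply a union bound over the multiples $s$ of $1/n$, and over the intervals with endpoints in a grid on which $-\log\bar H$ runs through the multiples of $1/n$ in $[0,3L+1]$. Each grid cell has $m$-mass at most $1/n$. Given (i), passing to arbitrary $J$ and $s$ therefore adds at most $CL/n$. □

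Let $D=[a,\max_iZ_i]$.

**Lemma 3.4** *Let $q\ge0$ be right-continuous on $D$, and suppose that the supremum and variation of $\log(1\vee nq)$ are at most $CL$. Let $\phi(v)$ be either $\log(1+v)$ or $2v/(2+v)$. On $\Omega_n$,*
$$\Big|\int_D\phi(q)\,d\xi\Big|\le\frac14\int_D\phi(q)^2\,dm+\frac{CL^2}n .$$

PROOF. The integral equals $\int_0^\infty\xi\{q>v\}\phi'(v)\,dv$. The range $v\le1/n$ contributes at most $(1+3L)/n$ in absolute value.

For $v>1/n$, apply Lemma 3.3(iii) with $s=\frac12(\phi(v)\wedge1)$ to each of the $N(v)$ components of $\{q>v\}$. The terms involving $m$ integrate to at most $\frac14\int\phi(q)^2dm$. Since $v\phi'(v)\le\phi(v)\wedge1$, the other terms give at most
$$\frac{CL}n\int_{1/n}^\infty N(v)\,\frac{dv}v .$$
The last integral is at most $CL$, by Fact 2.3(b) applied to $\log(1\vee nq)$. □

The lemma is deterministic on $\Omega_n$, so $q$ may depend on the data.

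### 3.3 Rate of Convergence of the Estimator

Fix data in $\Omega_n$ and $P\in\mathcal P_n$. Put
$$P^+=(1-1/n)P+n^{-1}\delta_{2b}.$$
Write $S,u,\lambda,\tau$ for the functions belonging to $P^+$, and let $r=\lambda_0+\lambda$. Since $\mathcal L(P^+)\ge\mathcal L(P)/4$,
$$n^{-1}\log\{\mathcal L(\tilde P)/\mathcal L(P^+)\}\le CL/n\quad\text{for every modification $\tilde P$ of $P$.}\tag{2}$$

On $[a,b]$ we have $S\ge1/(2n)$ and $1/(2bn)\le u\le1/a$. On $D$ we have $\lambda_0\le Kn^3$. It follows that $\log u$, $\log\lambda$ and $\log r$ have absolute value and variation at most $CL$ on $D$. For $r$, use (B1) and
$$\operatorname{Var}\log(\lambda_0+\lambda)\le\operatorname{Var}\log(\lambda_0+\inf\lambda)+\operatorname{Var}\log\lambda.\tag{3}$$
Also $\int_Dr\le CL$.

Choose $y_n$ with $\bar H(y_n)=\epsilon$. It lies in $D$ by Lemma 3.3(ii). We can cut $[a,y_n)$ into at most $CL$ *blocks* $[c,d)$, on each of which $\int r$ and the variations of $\log u$, $\log r$ and $\log\bar H$ are at most $1/4$.

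**Lemma 3.5** *If $I=[x,y)$ lies in a block, then, with $e_n=L^2/n$,*
$$\Big|\int_I(\lambda-\lambda_Q)\,dz\Big|\le C\,\frac{\sqrt{e_nH(I)}+e_n}{\bar H(y)} .$$

PROOF. Let $[c,d)$ be the block, let $p(dz)=W(z)r(z)\,dz$, and put
$$\chi(z)=\frac{S(c)r(c)}{S(z)r(z)}\{1-\lambda(z)(d-z)\}.$$
On the block, $\lambda(z)(d-z)\le r(z)(d-c)\le1/3$, and $u(z)(d-z)$ is monotone. Hence $1/2\le\chi\le2$ and $\operatorname{Var}\chi\le C$. We shall prove that, for $\sigma=\pm1$ and $0<s\le1/8$,
$$\sigma s\int_I\chi\,d(m-p)\le Cs^2(m+p)(I)+Ce_n.\tag{4}$$

*Step 1: a perturbation on the block.* Let $\delta=\sigma sS(c)r(c)$. If $\delta<-u(c)/2$, then $\sigma=-1$ and $\lambda\le Csr$ on the block. The left side of (4) is then at most $s\int_I\chi W\lambda\le Cs^2p(I)$. So assume $\delta\ge-u(c)/2$.

On the block let $S_1(z)=S(z)+\delta(d-z)$. This function is convex, its slope $-(u+\delta)$ is negative, and $|S_1/S-1|\le s/2$. Put $\lambda_1=(u+\delta)/S_1$. By convexity, $\tau_1(z)=z+1/\lambda_1(z)$ is nondecreasing. A direct calculation gives
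$$v_1:=\frac{\lambda_1-\lambda}r=\sigma s\chi\frac S{S_1},\qquad |v_1|\le4s,\qquad |v_1-\sigma s\chi|\le Cs^2.\tag{5}$$

*Step 2: restoring unimodality.* Replacing $\tau$ by $\tau_1$ on $I$ may destroy monotonicity at one end of $I$. We repair this by a constant stretch, whose level is chosen using $Q$.

If $\sigma=1$, let $t=\tau_Q(x)\vee\tau_1(x)$ and
$$\tilde\tau=\tau\wedge t\ \text{ on }(0,x),\qquad \tilde\tau=\tau\wedge(\tau_1\vee t)\ \text{ on }I,\qquad\tilde\tau=\tau\ \text{ from $y$ on}.$$
If $\sigma=-1$, let $t=\tau_Q(y-)\wedge\tau_1(y-)\le b$ and
$$\tilde\tau=\tau\ \text{ on }(0,x),\qquad \tilde\tau=\tau\vee(\tau_1\wedge t)\ \text{ on }I,\qquad\tilde\tau=\tau\vee t\ \text{ from $y$ on}.$$
In both cases $\tilde\tau$ is nondecreasing and equals $\tau$ from $b$ on. Fact 2.2 yields a probability $\tilde P$ with hazard rate $\tilde\lambda$. Put $\tilde r=\lambda_0+\tilde\lambda$.

At most three points of $(0,b]$ cut the domain into intervals on which $\tilde\tau$ is $\tau$, $\tau_1$ or $t$. On these intervals $S_{\tilde P}$ is respectively a multiple of $S$, a multiple of $S_1$, or affine. The multipliers are at most $4n$, because $S\ge1/(2n)$ on $(0,b]$ and $S_1\ge S/2$. Taking second derivatives, and adding $2b$ as a fourth cut point, shows that $\tilde P$ is a modification of $P$.

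The choice of $t$ and the monotonicity of $\tau_Q$ give two properties on $(0,\max_iZ_i]$.

(a) Off $I$, the value $\tilde\lambda$ lies between $\lambda$ and $\lambda_Q$.

(b) On $I$, it lies between $\lambda$ and $\lambda_1$. Wherever $\tilde\lambda\ne\lambda_1$ on $I$, we have $\sigma(\lambda_Q-\lambda_1)\le0$.

To check them, let $\sigma=1$. If $z<x$ and $\tilde\tau(z)\neq\tau(z)$, then $\tau_Q(z)\le t=\tilde\tau(z)<\tau(z)$. If $z\in I$ and $\tilde\tau(z)\ne\tau_1(z)$, then $t>\tau_1(z)\ge\tau_1(x)$, so $\tau_1(z)<t=\tau_Q(x)\le\tau_Q(z)$. For $\sigma=-1$, reverse the inequalities and use the right end of $I$.

*Step 3: the random part of the likelihood ratio.* Let $q=|\tilde r-r|/(r\wedge\tilde r)$ on $D$. We verify the hypothesis of Lemma 3.4. The function $q$ vanishes outside two intervals. On the one where $\tilde\tau=\tau_1$, (5) shows that $q\le1$ and $\operatorname{Var}\log q\le C$. On the one where $\tilde\tau=t$,
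$$q=\frac{\lambda\tilde\lambda}{r\wedge\tilde r}\,|\tau-t| .$$
There $\tilde\lambda=1/(t-z)$ is monotone. It lies in $[n^{-C},n^C]$, since $\lambda\le\tilde\lambda\le\sup_I\lambda_1$ if $\sigma=1$, and $1/b\le\tilde\lambda\le\lambda$ if $\sigma=-1$. By (3), applied also to $\tilde\lambda$, the logarithm of the first factor has absolute value and variation at most $CL$.

The second factor is monotone and at most $n^C$. Replacing it by its maximum with a sufficiently small fixed power of $1/n$ does not change $1\vee nq$. So the hypothesis holds.

Put $\psi=2q/(2+q)$ if $\sigma=1$, and $\psi=-\log(1+q)$ if $\sigma=-1$. In both cases $\psi\le\log(\tilde r/r)$. In terms of hazard rates,
$$n^{-1}\log\frac{\mathcal L(\tilde P)}{\mathcal L(P^+)}=\int\log(\tilde r/r)\,d\mathbb H_n-\int W(\tilde r-r)\,dz .$$
The interval $(0,a)$ contains no data, and by (a) it contributes at least $-\int_0^a\lambda_Q\ge-1/n$. Hence (2) and Lemma 3.4 give
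$$\int_DW\big\{\psi r_Q-(\tilde r-r)-\tfrac14\psi^2r_Q\big\}\,dz\le Ce_n.\tag{6}$$

*Step 4: the integrand in (6).* Off $I$ it is nonnegative, by (a). Indeed, if $r<\tilde r\le r_Q$, then
$$\psi r_Q-(\tilde r-r)=\psi\Big(r_Q-\frac{r+\tilde r}2\Big)\ge\psi r_Q\frac{\tilde r-r}{2\tilde r}\ge\tfrac14\psi^2r_Q .$$
If $r>\tilde r\ge r_Q$, the same expression is at least $r_Q(e^{|\psi|}-1-|\psi|)\ge\frac12\psi^2r_Q$.

On $I$ put $v=(\tilde r-r)/r$, so that $|v|\le4s$ and $|\psi-v|\le Cs^2$. The expression in braces is at least $v(r_Q-r)-Cs^2r_Q$. By (b), $0\le\sigma(v_1-v)\le4s$, and $\sigma(r_Q-r)\le4sr$ wherever $v\ne v_1$. Hence $(v_1-v)(r_Q-r)\le16s^2r$. By (5), the expression in braces is therefore at least
$$\sigma s\chi(r_Q-r)-Cs^2(r_Q+r).$$
Inserting this in (6) proves (4).

*Step 5: removing the weights.* Inequality (4) holds for all subintervals of $I$ and both signs. Fact 2.3(a) with $f=1/\chi$ gives
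$$|(m-p)(I)|\le Cs(m+p)(I)+Ce_n/s .$$
A small fixed $s$ shows that $p(I)\le Cm(I)+Ce_n$. Optimizing over $s$ then gives
$$|(m-p)(I)|\le C\big(\sqrt{e_nm(I)}+e_n\big),$$
and likewise for subintervals. Finally apply Fact 2.3(a) to the right-continuous version of $1/W$. By Lemma 3.3(ii), this monotone function is at most $4/\bar H(y)$ on $I$, and $m(I)\le4H(I)$. □

**Theorem 3.1** *Assume (B1)–(B3), and let $\epsilon=(\log n)^3/n$. With sampling probability at least $1-Cn^{-2}$, the posterior gives mass at least $1-n^{-2}$ to those $P$ for which*
$$|H_P(I)-H_Q(I)|\le C\big(\sqrt{\epsilon H_Q(I)}+\epsilon\big)\quad\text{for all intervals }I\subset(0,\infty).\tag{7}$$

PROOF. Let $\Delta(x,y)=\int_x^y(\lambda-\lambda_Q)$. Sum Lemma 3.5 over the blocks, of which there are at most $CL$. The Cauchy–Schwarz inequality and $\int_x^y\bar H^{-2}dH=1/\bar H(y)-1/\bar H(x)$ give, for $a\le x<y\le y_n$,
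$$|\Delta(x,y)|\le C\Big\{\epsilon\Big(\frac1{\bar H(y)}-\frac1{\bar H(x)}\Big)\Big\}^{1/2}+\frac{C\epsilon}{\bar H(y)}.\tag{8}$$

In particular $\int_a^{2a}\lambda\le C\epsilon$. Conditioning $P^+$ on $(2a,\infty)$ gives a modification of $P$ and multiplies the likelihood by $P^+(2a,\infty)^{-n}$. So (2) gives $P^+(0,2a]\le CL/n$, and
$$1-S(a)\le P^+(0,2a]+au(2a)\le CL/n+\int_a^{2a}\lambda\le C\epsilon .$$
Thus $\int_0^a(\lambda+\lambda_Q)\le C\epsilon$, and (8) extends to $0\le x<y\le y_n$. Its right side is bounded by a constant.

Now $\bar H_{P^+}(y)=\bar H(y)e^{-\Delta(0,y)}$. For $I=(x,y]\subset(0,y_n]$,
$$H_{P^+}(I)-H(I)=H(I)\big(e^{-\Delta(0,x)}-1\big)+\bar H(y)\big(e^{-\Delta(0,x)}-e^{-\Delta(0,y)}\big).$$
In absolute value, the first term is at most $CH(I)\{\epsilon/\bar H(x)\}^{1/2}\le C\sqrt{\epsilon H(I)}$. The second is at most $C\bar H(y)|\Delta(x,y)|\le C(\sqrt{\epsilon H(I)}+\epsilon)$.

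Both laws give $(y_n,\infty)$ mass at most $C\epsilon$, and $H_P$ differs from $H_{P^+}$ by at most $1/n$ on any set. This proves (7) for data in $\Omega_n$ and $P\in\mathcal P_n$.

Finally we return from $Q^\flat$ to the original $Q$. By Lemma 3.1(ii), this changes each $H(I)$ by at most $n^{-3}$, and each sampling probability by at most $n^{-2}$. □

To pass from $H$ to $G$, define for a survival function $\Psi$
$$\rho_\beta(\Psi,t)=\sup_{x\ge0}\ \min\Big\{\Psi(x),\ \Psi(x)^{1-\beta}\big(t/\bar F_0(x)\big)^\beta\Big\},\qquad 0<t\le1 .$$
For $\beta\in\{1/2,1/3\}$ this quantity increases with $\Psi$ and is at least $t^\beta$. It tends to zero with $t$, because $\bar F_0>0$.

**Theorem 3.2** *Assume (B1)–(B3). With sampling probability at least $1-Cn^{-2}$, the posterior gives mass at least $1-n^{-2}$ to those $P$ for which*
$$\|G_P-G\|_\infty\le C\rho_{1/2}\Big(\bar G,\frac{(\log n)^3}n\Big),\qquad\|u_P-u_Q\|_1\le C\rho_{1/3}\Big(\bar G,\frac{(\log n)^7}n\Big).$$
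*The same bounds hold for $E\|\hat G_n-G\|_\infty$ and $E\|\hat u_n-u_Q\|_1$.*

PROOF. Let $P$ satisfy (7). Taking $I=(x,\infty)$ and dividing by $\bar F_0(x)$ gives
$$|S_P(x)-\bar G(x)|\le C\bar G(x)\{\epsilon/\bar H(x)\}^{1/2}\quad\text{if }\bar H(x)\ge\epsilon.\tag{9}$$
Beyond a point $y_n$ with $\bar H(y_n)=\epsilon$, both survival functions are at most $C\bar G(y_n)$. This proves the first bound.

For the second, let $\epsilon'=L^7/n$ and $\rho=\rho_{1/3}(\bar G,\epsilon')$. Let $J\le CL$ be the largest integer with $2^{-J}\ge\epsilon'$. Put $z_0=a$, choose $z_j$ with $\bar H(z_j)=2^{-j}$ for $1\le j\le J$, and let $s_j=\bar G(z_j)$. Then $z_J\le b$ by Lemma 3.1(ii), and
$$s_j(2^j\epsilon')^{1/3}\le\rho\quad(0\le j\le J),\qquad s_J\le2\rho.$$
By (7) and (9), the intervals $(0,a]$ and $(z_J,\infty)$ contribute at most $C\epsilon+Cs_J\le C\rho$ to the $L_1$ distance.

On $[z_j,z_{j+1}]$ we use the geometric partition of Birgé (1987). Let $\kappa=(2^j\epsilon L)^{1/3}\le1/L$ and
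$$x_i=z_j+(z_{j+1}-z_j)(1+\kappa)^{i-k},\qquad 0\le i\le k,$$
where $1\le k\le CL/\kappa$ is large enough that $x_0-z_j\le a/n$. Both densities are at most $1/a$ here, so $[z_j,x_0]$ contributes at most $2/n$.

Replacing a nonincreasing density $f$ by its averages on the intervals $I_i=(x_{i-1},x_i]$ costs, in $L_1$, at most
$$\kappa\sum_i(x_{i-1}-z_j)\{f(x_{i-1})-f(x_i)\}\le\kappa\int_{z_j}^{z_{j+1}}f .$$
By (9), this is at most $C\kappa s_j$ for both $u_P$ and $u_Q$.

To compare the averages, use the identity
$$(G_P-G)(x,y]=\frac{(H_P-H)(x,y]}{\bar F_0(x)}-(\bar H_P-\bar H)(y)\Big(\frac1{\bar F_0(y)}-\frac1{\bar F_0(x)}\Big).\tag{10}$$
On the present interval $1/\bar F_0\le2^{j+1}s_j$. Hence (7) and the Cauchy–Schwarz inequality give
$$\sum_i|(G_P-G)(I_i)|\le Cs_j\big(\sqrt{2^j\epsilon k}+2^j\epsilon k\big)\le C\kappa s_j .$$
Since $\kappa s_j\le\rho/L$, summing over $j$ proves the second bound.

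The claims for the estimator follow because both distances are convex and bounded, and the exceptional probabilities are $O(n^{-2})$. □

In particular we obtain the conclusion of Theorem 3.3 of [S], with a rate.

**Corollary 3.1** *Assume (B1)–(B3). Almost surely, the posterior probability that*
$$\sup_{T>0}\frac1T\int_0^T|\bar P(x)-\bar Q(x)|\,dx\le C\rho_{1/3}\big(\bar G,(\log n)^7/n\big)$$
*tends to one. Hence the posterior for $P$ is weakly consistent at $Q$.*

PROOF. The identity $\bar P=S_P+xu_P$ bounds the left side by $2\|u_P-u_Q\|_1$. Apply Theorem 3.2 and the Borel–Cantelli lemma. Local $L_1$ convergence of distribution functions implies weak convergence. □

## 4 Optimality of the Estimator

### 4.1 The Lower Bound

Let $\Psi$ be a survival function on $[0,\infty)$ with a bounded, nonincreasing, right-continuous density $g_0$. Let $\mathcal G(\Psi)$ be the class of distributions $G$ with a nonincreasing density $g\le2g_0(0)$ and with $\bar G\le2\Psi$.

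**Theorem 4.1** *There is an absolute constant $c_0>0$ such that, for every $F_0$ with $\bar F_0>0$, every such $\Psi$, every $n\ge1$ and all estimators $\check G,\check g$ based on $Z_1,\dots,Z_n$,*
$$\sup_{\mathcal G(\Psi)}E\|\check G-G\|_\infty\ge c_0\,\rho_{1/2}(\Psi,1/n),\qquad\sup_{\mathcal G(\Psi)}E\|\check g-g\|_1\ge c_0\,\rho_{1/3}(\Psi,1/n).$$

PROOF. Fix $x$ with $\Psi(x)>0$, and put $\ell=\Psi(x)/g_0(x)$ and $N=n\bar F_0(x)\Psi(x)$. Let $f$ be nonincreasing, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$, with $\int_0^1f=1/2$. For $z>0$ define
$$g_f(z)=g_0(x)f\big((z-x)/\ell\big)+(1-\mu)g_0(z),\qquad\mu=xg_0(x)+\Psi(x)/2\le1 .$$
This is a nonincreasing density bounded by $2g_0(0)$. The integral of its first term over $(z,\infty)$ is at most $g_0(x)(x+\ell-z)_+$, which is at most $\Psi(z)$ by convexity. So its distribution lies in $\mathcal G(\Psi)$.

The densities $g_f$ all agree on $(0,x]$, and hence so do the resulting densities $h^f$ of $Z$. On $(x,\infty)$, the law of $Z$ is $\bar F_0(x)$ times the image of $g_f1_{(x,\infty)}$ under a Markov kernel not depending on $f$. Neither a Markov kernel nor the addition of a common term increases Hellinger distance. Thus
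$$n\int\Big(\sqrt{h^f}-\sqrt{h^{\tilde f}}\Big)^2\le N\int_0^1\Big(\sqrt f-\sqrt{\tilde f}\Big)^2.\tag{11}$$

For an integer $k\ge1$, a number $\theta\in(0,1]$ and signs $\sigma_1,\dots,\sigma_k$, take
$$f(t)=1-t+\frac\theta{4\pi k}\sum_{j=1}^k\sigma_j\sin(4\pi kt)\,1\Big\{\frac{j-1}{2k}\le t<\frac j{2k}\Big\},\qquad0\le t\le1 .$$
These functions have the required properties and are at least $1/2$ on $[0,1/2]$. If $f$ and $\tilde f$ differ in one sign, the right side of (11) is at most $N\theta^2/(32\pi^2k^3)$.

When $N\theta^2\le k^3$, the two laws of the sample therefore differ by at most $1/2$ on every event. By the triangle inequality, for any pseudometric the two risks of an estimator then add up to at least half the distance between the two parameters.

For the first bound take $k=1$ and $\theta=1\wedge N^{-1/2}$. The Kolmogorov distance between the two distributions is an absolute constant times $\theta\Psi(x)$.

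For the second take $\theta=1$ and $k=\lceil N^{1/3}\rceil$, and use Assouad's argument. Changing $\sigma_j$ changes $g_f$ on the $j$th of $k$ disjoint intervals, by an absolute constant times $\Psi(x)/k^2$ in $L_1$. Apply the two-point bound on each interval, average over the signs and add. The maximal risk is at least a constant times
$$\Psi(x)/k\ge\tfrac12\Psi(x)(1\wedge N^{-1/3}).$$
Taking the supremum over $x$ gives both claims. □

**Corollary 4.1** *Let $F_0$ satisfy (B1) and have a finite moment of some positive order. Suppose that $\alpha'(x)\ge K^{-1}\min(x,1/x)^K$. For every $\Psi$ as above, the maximal risk of the Bayes estimator over $\mathcal G(\Psi)$ exceeds the minimax risk by a factor $O((\log n)^{3/2})$ in the Kolmogorov distance, and by a factor $O((\log n)^{7/3})$ in total variation.*

PROOF. After $K$ is enlarged, (B1)–(B3) hold throughout $\mathcal G(\Psi)$. On this class $\rho_\beta(\bar G,At)\le2A^\beta\rho_\beta(\Psi,t)$ for $A\ge1$. Now compare Theorems 3.2 and 4.1. □

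### 4.2 An Example

Let $F_0$ be standard exponential and $\Psi(x)=e^{-\gamma x}$. The supremum defining $\rho_\beta$ is attained at $x=0$ or where $\Psi\bar F_0=t$. Hence
$$\rho_\beta(\Psi,t)=t^{\min\{\beta,\ \gamma/(1+\gamma)\}} .$$
Up to logarithms, the minimax Kolmogorov rate is $n^{-1/2}$ for $\gamma\ge1$, and the minimax total variation rate is $n^{-1/3}$ for $\gamma\ge1/2$. Below these thresholds each rate is $n^{-\gamma/(1+\gamma)}$.

Any gamma parameter $\alpha$ satisfies (B3) uniformly over $\mathcal G(\Psi)$, so the resulting estimator attains these rates, up to logarithms, for every $\gamma$. The numerical example of [S] has a gamma parameter and a folded normal $G$. It violates the tail condition (A3) of that paper, but Theorem 3.2 applies and gives the Kolmogorov rate $n^{-1/2}(\log n)^{3/2}$.

If instead $\Psi(x)=(1+x)^{-\gamma}$, then $\rho_\beta(\Psi,t)\asymp\{\log(1/t)\}^{-\gamma}$. For the upper bound, split the supremum at $\frac12\log(1/t)$. For the lower bound, take $x=\log(1/t)$. With a half-Cauchy parameter, the Bayes estimator therefore attains the minimax order $(\log n)^{-\gamma}$ in both distances, with no extra factor.

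## 5 Concluding Remarks

In [S], a known bound on the tail of $G$ is used to choose a prior that is consistent under that bound. In the setting of Corollary 4.1 the bound need not be known. One prior serves for all such bounds, and is within a logarithmic factor of the best estimator that knows the bound.

Our assumptions do not contain those of [S] in every case. We have removed its tail condition (A3) and weakened its boundedness condition (A4), but we have added (B1) and the lower bound (B3) on the prior. Piecewise monotonicity of $\lambda_0$ is used only to bound the variation in (3). We do not claim that the powers of $\log n$ are the smallest possible.

## References

[S] The source paper, on Bayesian estimation of a unimodal $G$ from a sample with survival function $(1-F_0)(1-G)$. Assumptions (A1)–(A4) and Theorem 3.3 are in its Section 3.3.

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.* 15, 1013–1022.

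Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.* 25, 1050–1087.

Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2017). Posterior concentration rates for counting processes with Aalen multiplicative intensities. *Bayesian Anal.* 12, 53–87.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Jongbloed, G., van der Meulen, F. and Pang, L. (2018). Bayesian estimation of a decreasing density. arXiv:1801.02539.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12, 351–357.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.). Cambridge University Press.

Rojo, J. and Samaniego, F. J. (1993). On estimating a survival curve subject to a uniform stochastic ordering constraint. *J. Amer. Statist. Assoc.* 88, 566–572.

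Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.* 8, 1380–1404.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4, 639–650.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* 185, 274–296.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* 2, 298–331.
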